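# The Cost of Ignoring Constant-Partition Classification Noise in Decision Tree Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Classification noise can change the attribute that a decision tree algorithm selects, and Decatur proposed a correction which reverses this effect. We ask what is lost if the noise is simply ignored. Suppose that the target satisfies the weak hypothesis assumption with a fixed advantage, and that the noise rates depart from their background values on $k$ disjoint regions, each marked by a Boolean attribute. The learner knows neither the rates nor which attributes these are. We show that the criteria of ID3 and CART, applied to the raw labels, still reach error $\varepsilon$ on noise-free examples. In the worst case they use $(1/\varepsilon)^{\Theta(k)}$ splits.

We then show that the exponent can be made exponentially smaller. The gain ratio of C4.5, with a suitable floor on its denominator, uses $(1/\varepsilon)^{\Theta(\log k)}$ splits, and no criterion which judges an attribute by its contingency table does better in the worst case. We also determine the order of the exponent for every floor between these two extremes. If even one noise region is unmarked, all of these criteria can fail.

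## 1 Introduction

We study the top-down construction of decision trees from randomly mislabelled examples. In Decatur's model of *constant-partition classification noise* (CPCN) [3], the probability of a wrong label varies among a few regions of the labelled example space. Decatur gave a distribution on which noise changes the attribute preferred by information gain. As a remedy, he suggested guessing the noise rates, reconstructing the noise-free statistics, and growing one tree for each guess.

A different attribute, however, need not lead to a bad tree. This suggests a question which that example leaves open: *what do the wrong splits cost?* If the algorithm is run without any correction, does it still converge to the target, and how does the size of its tree depend on the number of noise regions?

The question is meaningful only for targets which the algorithm can learn without noise. We therefore adopt the *weak hypothesis assumption* of Kearns and Mansour [6], under which some attribute always has advantage $\gamma$ over random guessing. For noise-free data they proved that $(1/\varepsilon)^{O(1/\gamma^2\varepsilon^2)}$ splits suffice with the Gini index, $(1/\varepsilon)^{O(\log(1/\varepsilon)/\gamma^2)}$ with information gain, and $(1/\varepsilon)^{O(1/\gamma^2)}$ with a square-root criterion which they introduced.

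The closest result for noisy data is due to Blanc, Lange, Malik and Tan [1]. They showed that uncorrected algorithms tolerate adversarial noise of rate $O(\varepsilon\gamma)$, using trees of size $\exp(O(1/\gamma^2\varepsilon^2))$. In CPCN the noise rates stay fixed as $\varepsilon$ tends to zero, so this guarantee does not apply. Ghosh, Manwani and Sastry [4] showed that uniform noise does not affect the choice made by the Gini index, but this invariance is lost when the rates vary. Kalai and Servedio [5] designed boosting algorithms for uniform noise, and Ralaivola, Denis and Magnan [9] proved that every class learnable with uniform noise is learnable with CPCN. Both of these works build procedures to handle the noise. Polynomial rates for CART are also known when every node is assumed to have a split which removes a fixed fraction of the variance of the regression function (see Mazumder and Wang [7]). We make no such assumption.

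We answer the question for *tested* partitions, in which each of $k$ noise regions is marked by some attribute, possibly among many others. For example, an attribute may record that a measurement came from a particular laboratory. The regions do not have to be identified to the learner. After reviewing the models in Section 2, we show in Section 3 that such noise cannot hide all the useful attributes: in order to cancel the correlation of a weak hypothesis with the label, it must make a region attribute informative.

In Section 4 we turn this into a bound on the size of the tree. The analysis covers a family of criteria which runs from ordinary gain to a floored version of Quinlan's gain ratio [8]. The exponent of $1/\varepsilon$ is $O(k/\gamma^2)$ at one end and $O((\log k)/\gamma^2)$ at the other. Thus for constant $k$, the uncorrected ID3 and CART criteria attain on noisy data the order of exponent which [6] obtained on clean data with a special criterion.

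In Section 5 we prove that the dependence on $k$ is tight for every member of the family, and that $\log k$ cannot be improved by any other splitting criterion. The criteria of ID3, CART and C4.5 are treated together in [3], but normalizing by the split information turns out to make an exponential difference to the exponent. We finish by showing that the partition must be tested.

## 2 CPCN and Weak Hypothesis Models

Let $D$ be a distribution on $X$ and let $f:X\to\{0,1\}$ be the target. The *error* of a classifier $T$ is always its noise-free error $\Pr_D[T(x)\ne f(x)]$.

We describe the noise by a partition of $X$ into *cells* $X_0,X_1,\dots,X_k$, some of which may be empty. Each cell has its own rate of false positives and its own rate of false negatives. All rates are at most $\eta_b<1/2$, and we put $\lambda=1-2\eta_b$. This is a CPCN process. Conversely, a CPCN process with $j$ regions has this form with at most $j^2$ cells: as in [3], classify $x$ by the regions containing $\langle x,0\rangle$ and $\langle x,1\rangle$. We write $y$ for the noisy label and
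$$r(x)=\Pr[y=1\mid x].$$

Internal nodes of a tree are labelled by *tests* from a finite class $\mathcal H$ of Boolean functions on $X$, which includes the two constants. We identify a node $v$ with the set of examples reaching it.

The *weak hypothesis assumption with advantage* $\gamma\in(0,1/2]$ states that for every distribution on $X$, some $h\in\mathcal H$ has $|\Pr[h=f]-1/2|\ge\gamma$. It concerns only the noise-free target, and it is preserved when tests are added. For example, a conjunction of $j$ tests satisfies it with $\gamma=1/(4j-2)$. Indeed, in $\pm1$ notation $(h_1+\dots+h_j-(j-1))/(2j-1)$ is a vote of total weight one which agrees with $f$ with margin at least $1/(2j-1)$.

Let $H$ be the binary entropy function, in bits. The *impurity* $G$ is either $H$, as in ID3 and C4.5 [8], or the Gini index $4p(1-p)$, as in CART [2]. All results hold for both. At a node $v$, with all probabilities conditioned on $v$, let
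$$p=\Pr[y=1],\qquad w=\Pr[h=1],\qquad p_b=\Pr[y=1\mid h=b].$$
The gain of $h$, computed from the noisy labels, is
$$\mathsf{gain}(h)=G(p)-wG(p_1)-(1-w)G(p_0).$$
It is positive exactly when $c(h)=\operatorname{Cov}(h,y)=\operatorname{Cov}(h,r)$ is nonzero. The *table* of $h$ at $v$ is the joint distribution of $(h,y)$ given $v$.

## 3 Tested Partitions

**Definition 1** *The partition is* tested *if the indicator of each of $X_1,\dots,X_k$ belongs to $\mathcal H$. Nothing is required of the background cell $X_0$.*

Uniform noise is tested, as is noise with different rates of false positives and false negatives: take $X_0=X$. If the partition is known to lie in a polynomial-sized list, as in [3], it becomes tested once the cells of all the candidates are added to $\mathcal H$.

**Definition 2** *For an integer $\kappa\ge2$, let*
$$\psi(w)=\max\{H(w),H(1/\kappa)\},\qquad \mathsf{ratio}(h)=\mathsf{gain}(h)/\psi(w).$$
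*Algorithm $\mathsf{TopDown}_\kappa$ starts from a single leaf. At each step it chooses a leaf $v$ and a test $h$ maximizing the* score *$D(v)\,\mathsf{ratio}(h)$, and splits $v$ on $h$. It stops after $t$ splits, or when all scores are zero, and gives each leaf its majority noisy label.*

For $\kappa=2$ we have $\psi\equiv1$, and this is the formalization of ID3 and CART used in [6, 1]. For larger $\kappa$ and $G=H$, the criterion is the gain ratio, except on splits whose smaller branch has probability below $1/\kappa$. C4.5 also guards against very small denominators, but by a different rule, which we do not analyze.

Since cells may be empty, $k$ can be any upper bound on their number. We assume $2\le\kappa\le k$ and define
$$A=k\,H(1/\kappa).$$
Thus $A=k$ when $\kappa=2$, and $A\le\log_2(ek)$ when $\kappa=k$. In all cases $A\ge kH(1/k)\ge\max\{2,\log_2k\}$.

For the rest of this section we fix a node with $0<p<1$ and condition on it. As in [6, 1], we begin by comparing gain with covariance. Let
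$$B(p')=G(p)+G'(p)(p'-p)-G(p').$$
This is a nonnegative convex function with $B(p)=0$, and $\mathsf{gain}(h)=wB(p_1)+(1-w)B(p_0)$. Put $\varphi=4$ for the Gini index and $\varphi=1/(p(1-p)\ln2)$ for entropy. Then $\varphi\ge1$, and
$$B(p')\le\varphi\,(p'-p)^2\ \text{ always},\qquad B(p')\ge\frac\varphi4(p'-p)^2\ \text{ if }|p'-p|\le p(1-p).\tag{1}$$
For the Gini index the first inequality is an equality. For entropy it is the bound on relative entropy by $\chi^2$-divergence. The second follows from Taylor's theorem, since $z(1-z)\le2p(1-p)$ for $z$ between $p$ and $p'$.

**Lemma 1** *Every test with $0<w<1$ has $\mathsf{gain}(h)\le\varphi\,c(h)^2/(w(1-w))$. If $h_1,\dots,h_j$ are indicators of disjoint sets, then*
$$\sum_i\mathsf{gain}(h_i)\ge\frac\varphi8\Big(\sum_i|c(h_i)|\Big)^2.$$

**Proof:** The first claim follows from (1), since $p_1-p=c(h)/w$ and $p_0-p=-c(h)/(1-w)$.

For the second, let $I$ be the set of indices with $c(h_i)>0$, and let $c_+=\sum_{i\in I}c(h_i)$. This is the covariance of $y$ with an indicator, so $c_+\le p(1-p)$. Write $w_i=\Pr[h_i=1]$. Jensen's inequality, with the remaining weight $1-\sum_Iw_i$ placed at $p$, gives
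$$\sum_{i\in I}\mathsf{gain}(h_i)\ge\sum_{i\in I}w_iB\big(p+c(h_i)/w_i\big)\ge B(p+c_+)\ge\varphi c_+^2/4.$$
The same argument applies to the negative covariances, with total absolute value $c_-$. Finally, $c_+^2+c_-^2\ge(c_++c_-)^2/2$. □

The basic property of tested partitions is that some test is informative whenever $r$ is not constant.

**Lemma 2** *Suppose that the partition is tested and the weak hypothesis assumption holds. Let $V=\mathbb E|r-p|$. Then*
$$\max_{h\in\mathcal H}\mathsf{ratio}(h)\ge\frac{\varphi\gamma^2V^2}{100A}.$$

**Proof:** Let $\rho$ be the maximum and put $Y=\sqrt{A\rho/\varphi}$. Every test has gain at most $\rho$, so Lemma 1 with $j=1$ gives $|c(h)|\le\sqrt{8\rho/\varphi}\le2Y$.

Write $r-p=r_B+r_W$, where $r_B=\mathbb E[r\mid\text{cell}]-p$ is the variation between cells and $r_W$ is the variation within them. Both have mean zero. Let $w_i$ be the probability of $X_i$ and let $c_i$ be the covariance of its indicator with $y$. By concavity of $H$,
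$$\sum_{i=1}^k\psi(w_i)\le kH(1/k)+kH(1/\kappa)\le2A.$$
The gains of the $k$ cell tests therefore sum to at most $2A\rho$, and Lemma 1 gives $\sum_{i\ge1}|c_i|\le4Y$. Since $\sum_{i\ge0}c_i=0$,
$$\mathbb E|r_B|=\sum_{i\ge0}|c_i|\le8Y.$$

Within a cell, $r$ takes one value where $f=0$ and a larger value where $f=1$. Hence $r_W=(2f-1)|r_W|$. If $\mathbb E|r_W|>0$, apply the weak hypothesis assumption to the distribution at the node reweighted by $|r_W|$. It gives a test $h$ with
$$\gamma\,\mathbb E|r_W|\le|\mathbb E[r_Wh]|\le|c(h)|+|\mathbb E[r_Bh]|\le2Y+\tfrac12\mathbb E|r_B|\le6Y.$$
In either case $V\le8Y+6Y/\gamma\le10Y/\gamma$, which is the claim. □

## 4 CPCN Learning from Uncorrected Splits

We can now state the upper bound.

**Theorem 1** *There is an absolute constant $C$ such that the following holds. Suppose that the partition is tested and that $f$ satisfies the weak hypothesis assumption with advantage $\gamma$. If $2\le\kappa\le k$, $0<\varepsilon<1$ and*
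$$t\ \ge\ \Big(\frac2{\lambda\varepsilon}\Big)^{C\,kH(1/\kappa)/\gamma^2},$$
*then $\mathsf{TopDown}_\kappa$ outputs a tree of error at most $\varepsilon$. The same holds with probability $1-\delta$ if probabilities are replaced by frequencies in one noisy sample of size polynomial in $t$, $\log|\mathcal H|$ and $\log(1/\delta)$.*

The difficulty is that the selected test may owe its gain to differences between noise rates and tell us nothing about $f$. We therefore measure progress toward making $r$ constant. With expectations conditioned on $v$, define
$$U(v)=\min_{z\in[0,1]}\Big(\sqrt{\mathbb E(r-z)_+}+\sqrt{\mathbb E(z-r)_+}\Big).$$
The use of square roots is suggested by the criterion of [6], although here they appear only in the analysis. Let $q=\Pr[f=1\mid v]$. Then
$$\lambda\min\{q,1-q\}\ \le\ U(v)^2\ \le\ 2V\ \le\ 1.\tag{2}$$
For the upper bound, take $z=p$. For the lower bound, note that $U(v)^2\ge\min_z\mathbb E|r-z|$, and that the values of $r$ on positive and negative examples are separated by an interval of length $\lambda$.

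**Lemma 3** *Let $\sigma=\gamma^2/(10^7A)$. Suppose that $v$ is split into $v_0$ and $v_1$ by a test whose ratio is positive and at least half the largest ratio at $v$. Then*
$$D(v_0)^{1-\sigma}U(v_0)+D(v_1)^{1-\sigma}U(v_1)\le D(v)^{1-\sigma}U(v).$$

**Proof:** Condition on $v$. Let $v_1$ be the smaller child, let $\omega\le1/2$ be its probability, and write $\psi=\psi(\omega)$ and $U=U(v)$. Fix $z$ attaining $U$. Put $g_+=(r-z)_+$, $g_-=(z-r)_+$ and $S_\pm=\mathbb Eg_\pm$. Let $a_\pm=\mathbb E[g_\pm1_{v_1}]/S_\pm$, omitting a term if its $S_\pm$ is zero. Using the same $z$ in both children gives
$$\omega^{1-\sigma}U(v_1)+(1-\omega)^{1-\sigma}U(v_0)\le\sum_\pm\sqrt{S_\pm}\;Q(a_\pm),\tag{3}$$
where
$$Q(a)=\omega^{-\sigma}\sqrt{\omega a}+(1-\omega)^{-\sigma}\sqrt{(1-\omega)(1-a)}.$$
We must show that the right side of (3) is at most $U$.

We first bound $Q$. Put $d=|\sqrt a-\sqrt\omega|$ and $\mu=\omega^{-\sigma}-1$. Then
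$$\sqrt{\omega a}+\sqrt{(1-\omega)(1-a)}\le1-d^2/2,$$
$$\mu\sqrt{\omega a}\le\mu\omega+\mu d\sqrt\omega\le\mu(1+\mu)\omega+d^2/4,$$
and $(1-\omega)^{-\sigma}-1\le2\sigma\omega$. Also $\mu\le\sigma\omega^{-\sigma}\ln(1/\omega)$ and $2\le3\ln(1/\omega)$. Finally, $d^2\ge J(|a-\omega|)$, where $J(\Delta)=\Delta^2/(4\omega+2\Delta)$. Together these give
$$Q(a)\le1+\Lambda-\tfrac14J(|a-\omega|),\qquad\Lambda=4\sigma\,\omega^{1-2\sigma}\ln(1/\omega).\tag{4}$$

Next we use the choice of the test $h$. By Lemmas 1 and 2,
$$\frac{2\varphi\,c(h)^2}{\omega\psi}\ge\frac{\varphi\gamma^2V^2}{200A}.$$
Since $V\ge U^2/2$, this yields
$$|c(h)|\ge2bU^2,\qquad\text{where }\ b=\frac\gamma{80}\sqrt{\frac{\omega\psi}A}.$$
On the other hand, $r=z+g_+-g_-$, so $|c(h)|=|S_+(a_+-\omega)-S_-(a_--\omega)|$. One of the two pairs $(S,a)$ therefore satisfies $|a-\omega|\ge bU^2/S$. Because $S\le U^2$ and $J(\Delta)/\Delta$ is increasing,
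$$\sqrt S\,J(|a-\omega|)\ge\sqrt S\cdot\frac{U^2}S\,J(b)\ge U\,J(b).$$
By (4), the right side of (3) is at most $U(1+\Lambda-J(b)/4)$.

It remains to check that $\Lambda\le J(b)/4$. From the definitions of $b$ and $\sigma$,
$$\frac{J(b)}4\ge\frac{b^2}{24\,\omega}\min\Big\{1,\frac\omega b\Big\}\ge60\,\sigma\psi\min\Big\{1,\sqrt{A\omega/\psi}\Big\}.$$
Note also that $\kappa^{2\sigma}\le2$, since $A\ge\log_2\kappa$.

If $\omega\ge1/\kappa$, then $\psi/\omega=H(\omega)/\omega\le\kappa H(1/\kappa)\le A$, so the last minimum is $1$. In this case $\Lambda\le8\sigma\omega\ln(1/\omega)\le8\sigma\psi$.

If $\omega=u/\kappa$ with $u<1$, then $A\omega/\psi=k\omega\ge u$, so the minimum is at least $\sqrt u$. Using $u^{1/4}\ln(1/u)\le4/e$ and $\psi\ge(\log_2\kappa)/\kappa$, we obtain
$$\Lambda\le\frac{8\sigma}\kappa\,u^{3/4}\big(\ln\kappa+\ln(1/u)\big)\le\frac{8\sigma\sqrt u}\kappa(\ln\kappa+4/e)\le20\,\sigma\psi\sqrt u.$$
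In both cases $\Lambda\le J(b)/4$. □

**Proof of Theorem 1:** Let $\varepsilon'=\lambda^2\varepsilon/4$ and $\theta=(\varepsilon')^{1/\sigma}$. Call a leaf *active* if $D(v)>\theta$ and $U(v)^2>\varepsilon'$. While an active leaf exists, Lemma 2 and (2) show that the largest score is at least
$$s_0=\frac{\theta\gamma^2(\varepsilon')^2}{400A}.$$
So that the argument also covers sampling, we assume only that each split made during this period has at least half the largest score.

Such a split reduces $\sum_vD(v)G(\Pr[y=1\mid v])$, summed over the leaves, by at least $s_0H(1/\kappa)/2$. This sum lies in $[0,1]$. Hence a tree with no active leaf is reached within
$$t_0=\frac{800k}{\theta\gamma^2(\varepsilon')^2}$$
splits. Since $k\le2^A$, we have $t_0\le t$ for a suitable $C$.

Every split made up to that moment satisfies Lemma 3, so the leaves satisfy $\sum_vD(v)^{1-\sigma}U(v)\le1$. As none of them is active,
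$$\sum_vD(v)U(v)^2\le\varepsilon'+\sum_{D(v)\le\theta}D(v)U(v)\le\varepsilon'+\theta^\sigma=2\varepsilon'.$$
By (2), some labelling of these leaves has error at most $2\varepsilon'/\lambda=\lambda\varepsilon/2$. This remains true after any further splits.

For any classifier $T$,
$$\Pr[T\ne y]-\Pr[f\ne y]=\mathbb E\big[\,|2r-1|\,1_{T\ne f}\big],\tag{5}$$
which lies between $\lambda$ times the error of $T$ and the error of $T$. The majority labelling minimizes $\Pr[T\ne y]$, so its error is at most $\varepsilon/2$.

Now suppose that a sample is used. By the Hoeffding and union bounds, $O(\xi^{-2}(t\log|\mathcal H|+\log(1/\delta)))$ examples suffice, with probability $1-\delta$, to estimate to within $\xi$ every probability $\Pr[x\in v,\ y=b]$ in which $v$ is a conjunction of at most $t+1$ tests or their negations.

Each quantity $D(v)\,\mathsf{gain}(h)$ is then estimated to within $O(\sqrt\xi)$. Indeed, it is a Lipschitz function of these probabilities for the Gini index, and a signed sum of a constant number of terms $z\log_2z$ for entropy. It is also at most $D(v)$, while $w$ is estimated to within $4\xi/D(v)$. The function $1/\psi$ is bounded by $k$ and is $k^3$-Lipschitz. Hence every score is estimated to within $O(k^3\sqrt\xi)$.

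Take $\xi$ to be a small constant multiple of $(k^3t)^{-2}$. Since $s_0\ge1/t$, all scores are accurate to within $s_0/4$. While an active leaf exists, the algorithm therefore continues and selects at least half the largest true score, as assumed above. Finally, using sample majorities at the leaves increases $\Pr[T\ne y]$ by at most $2\xi(t+1)\le\lambda\varepsilon/2$. By (5), the error is at most $\varepsilon$. □

For a constant-sized partition drawn from a polynomial list of candidates, Theorem 1 replaces the guess-and-test procedure of [3] by a single run. One adds the candidate cells to the tests and uses the ordinary gain. If the cells are actually known, one can split on them first and apply the theorem within each, for a total of $k\,(2/\lambda\varepsilon)^{O(1/\gamma^2)}$ splits. The appearance of $k$ in the exponent thus comes from leaving the criterion to find the cells.

## 5 Lower Bounds for Noisy Decision Tree Induction

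In this section algorithms use exact probabilities, as in the example of [3]. The tests are the Boolean attributes and the constants, and the target is a conjunction of two or three attributes. The idea of using noise to give the relevant attributes zero gain appears, for adversarial noise, in [1]. With a tested partition, Lemma 2 prevents us from making all gains vanish. We instead supply *decoy* attributes which the algorithm selects in place of the cells.

We use the following observation repeatedly.

**Lemma 4** *Let $T$ have $t$ splits. Suppose there are disjoint events, of total probability at least $\mu$ and each of probability at most $\nu$, each of which is a node of $T$ or lies within a leaf. Suppose that on each of them both values of $f$ have conditional probability at least $\alpha$. If $t\le\mu/(2\nu)$, then $T$ has error at least $\alpha\mu/2$.*

**Proof:** The events which are internal nodes have total probability at most $t\nu\le\mu/2$. On each of the others $T$ is constant. □

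Call a top-down algorithm *table-based* if it splits only on tests of positive gain and, among tests with the same table at a leaf, always takes the earliest attribute. Any criterion computed from the table, with ties broken by attribute order, defines such an algorithm when restricted to tests of positive gain. The criterion may depend on $k$, $\varepsilon$ and the noise rates. The order in which leaves are split, and their labels, are arbitrary.

**Theorem 2** *Let $k\ge44$ and $\varepsilon\le1/8000$. There is an instance with $O(k\log(1/\varepsilon))$ ordered attributes, target $x_1\wedge x_2$, and a tested partition with noise rate $1/3$ on $X_1,\dots,X_k$ and $0$ on $X_0$, on which every table-based algorithm needs more than*
$$\frac12\Big(\frac1{8000\,\varepsilon}\Big)^{\log_{44}k-1}$$
*splits to reach error $\varepsilon$.*

**Proof:** We arrange that at every node which matters, all tests of positive gain have the same table.

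Examples have three types. The first has $x_1x_2=11$. The second has $01$ or $10$ with equal probability. The third has $00$ and lies in a uniformly random one of $X_1,\dots,X_k$. The first two types lie in $X_0$, so $r$ equals $1$, $0$ and $1/3$ on the three types. A *state* is a vector of masses for the types. We use the two families of states in Figure 1.

| State | $11$ | $01$ or $10$ | $00$ | Total mass | Mass with $y=1$ |
|---|---|---|---|---|---|
| $\mathsf C(s)$ | $u$ | $2+2u$ | $\ell=6s-3u$ | $2+6s$ | $2s$ |
| $\mathsf M(m)$ | $1$ | $2$ | $m$ | $3+m$ | $1+m/3$ |

Figure 1: Two families of states. Here $s,m>0$ and $u=s/(1+s)$.

In state $\mathsf C(s)$ we have
$$\Pr[y=1\mid x_1=1]=\frac u{1+2u}=\frac s{1+3s}=\Pr[y=1]<\frac13.$$
Thus $x_1$ and $x_2$ have zero gain, and the cells have positive gain. In state $\mathsf M(m)$ we have $\Pr[y=1]=1/3$ and $\Pr[y=1\mid x_1=1]=1/2$. There the cells have zero gain, and $x_1$ and $x_2$ have positive gain.

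Each state can be divided in a way which imitates its informative tests.

(a) Put $s'=s-\ell/(6k)$, $u'=s'/(1+s')$ and $m=6(1+s)(1+s')-3$. Then
$$\mathsf C(s)=\mathsf C(s')+(u-u')\,\mathsf M(m).$$
The second part has mass $6(s-s')=\ell/k$ and label mean $1/3$, so its indicator has the table of a cell. Since $3s\le\ell\le6s$, we have $s(1-1/k)\le s'\le s(1-1/(2k))$.

(b) Put $s=m/3$ and $u=s/(1+s)$. Then
$$\mathsf M(m)=\tfrac12\mathsf C(s)+(1-u/2,\ 1-u,\ 3u/2).$$
The second part is nonnegative, with mass $2$ and label mean $1/2$, so its indicator has the table of $x_1$.

We build a finite tree of states in *rounds*, starting from $\mathsf C(1)$. A round begins at a state $\mathsf C(s)$ with $1\le s\le7$ and applies (a) repeatedly to the $\mathsf C$ part until its parameter is at most $1/2$. Each $\mathsf M$ part which was removed from a state with parameter at most $1$ is then divided by (b). Such a part has $3\le m\le21$, so its $\mathsf C$ child can begin the next round. All other parts are terminal. We stop after $j$ rounds, and call the nodes which would begin round $j+1$ *survivors*. They too are terminal.

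An example is generated by walking from the root to a terminal node according to the masses, and then drawing its type from the state of that node. Conditioned on the walk passing through any node, the type is distributed according to that node's state.

We now define decoys $a_1,a_2,\dots$ and $b_1,b_2,\dots$. If the walk meets at least $i$ divisions of kind (a), then $a_i$ indicates whether it entered the second part at the $i$-th of them. Otherwise $a_i$ is the indicator of $X_1$. The decoy $b_i$ is defined in the same way from divisions of kind (b), with default value $x_1$. A walk meets $O(k)$ divisions in each round, so $O(kj)$ decoys suffice. They come first in the attribute order, by increasing index, and are followed by $x_1$, $x_2$ and the cell indicators.

Consider a node $v$ of the tree of states. If at least $i$ divisions of kind (a) lie strictly above $v$, then $a_i$ is constant on $v$. Otherwise $a_i$ has the same table at $v$ as a cell. To see this, group the walks through $v$ by the node of their $i$-th division of kind (a), or by their terminal node if there is no such division. On each group, $a_i$ and the indicator of $X_1$ have the same joint distribution with $y$. Likewise, $b_i$ is either constant on $v$ or has the table of $x_1$.

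It follows that at every divided node, all tests of positive gain have the same table, and the earliest is the decoy which performs that node's division. By induction, a table-based algorithm can split such a node only in this way. Each survivor is therefore a node of its tree or lies within a leaf.

It remains to count. In the units of Figure 1, a round begins with mass at most $44$. Its first parameter which is at most $1$ is at least $1-1/k\ge3/4$. The $\mathsf M$ parts which are divided therefore have total mass at least $6(3/4-1/2)=3/2$. Each passes a fraction $(1+m)/(3+m)\ge2/3$ of its mass to the next round. Hence the survivors have total probability at least $44^{-j}$. Each has probability at most $k^{-j}$, since an $\mathsf M$ part is at most a $1/k$ fraction of its parent. On each, $\Pr[f=1]=u/(2+6s)\in[1/88,1/2]$.

By Lemma 4, a tree with at most $\frac12(k/44)^j$ splits has error at least $44^{-j}/176$. Take the largest $j$ for which this exceeds $\varepsilon$. Then $44^j\ge1/(8000\varepsilon)$, which gives the bound. □

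Thus $\mathsf{TopDown}_k$ has the best possible dependence on $k$ among table-based algorithms. We next show that Theorem 1 is tight in $k$ for the whole family.

**Theorem 3** *There are absolute constants $c,\varepsilon_0>0$ and $k_0$ such that the following holds for all $k\ge k_0$, $2\le\kappa\le k$ and $\varepsilon\le\varepsilon_0$. There is an instance with advantage $\gamma=1/10$ and a tested partition $X_0,\dots,X_k$ with noise rates $0$ and $1/3$, on which $\mathsf{TopDown}_\kappa$ needs at least*
$$(1/\varepsilon)^{\,c\,kH(1/\kappa)}$$
*splits to reach error $\varepsilon$. In particular, information gain and the Gini index need $(1/\varepsilon)^{ck}$ splits.*

The proof uses a family of distributions which we define for arbitrary rates $0\le\eta_1<\eta_2<1/2$. Let $f=x_1\wedge x_2\wedge x_3$ and $W=x_1+x_2+x_3$. The noise rate is $\eta_2$ when $W=0$ and $\eta_1$ otherwise. With $d_0=\eta_2-\eta_1$ and $d_3=1-2\eta_1$,
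$$r=\eta_1+d_01_{W=0}+d_31_{W=3}.$$
For $1/8\le\tau\le1/4$, let $D_\tau$ be the permutation-invariant distribution on $\{0,1\}^3$ under which $W=0,1,2,3$ have probabilities
$$\tau d_3,\qquad\tfrac12-2\tau d_3+\tau d_0,\qquad\tfrac12+\tau d_3-2\tau d_0,\qquad\tau d_0.$$
Then $\mathbb EW=3/2$ and $\operatorname{Cov}(W,r)=-\frac32\tau d_3d_0+\frac32\tau d_0d_3=0$. By symmetry, *each of $x_1,x_2,x_3$ has zero gain under every $D_\tau$.* Also $p=\eta_1+2\tau d_0d_3$, and both values of $f$ have probability at least $d_0/8$.

Let $\zeta$ be a hidden fair bit, and draw $(x_1,x_2,x_3)$ from $D_{(1+\zeta)/8}$. Add $N$ decoys which, given $\zeta$, are identically distributed and independent of each other and of everything else. At a node reached by decoy tests alone, write $\pi$ for the conditional probability that $\zeta=1$. Since $D_\tau$ is affine in $\tau$, the distribution of $(x_1,x_2,x_3)$ at this node is $D_{(1+\pi)/8}$.

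**Proof of Theorem 3:** If $\kappa>2^{-28}k$, then $kH(1/\kappa)=O(\log k)$ and Theorem 2 applies. Otherwise put $\beta=2^8\sqrt{\kappa/k}\le1/64$. Use the construction above with $\eta_1=0$ and $\eta_2=1/3$, so that $p=(1+\pi)/12$. Divide the region $W=0$ into $k$ cells by an independent uniform index, and include their indicators as attributes. Let each decoy equal $1$ with probability $1/\kappa$ if $\zeta=1$ and $(1-\beta)/\kappa$ if $\zeta=0$. Take $N=\kappa n$, where $n\ge5/\beta$ is an integer.

Call a sequence of decoy answers *typical* if $\pi\in(1/4,3/4)$ after each of its prefixes. This does not depend on which decoys were asked. An answer $1$ increases $\pi$ by
$$\frac{\beta\pi(1-\pi)}{1-\beta(1-\pi)},$$
which lies in $[3\beta/16,\beta/2]$ at a typical node. It therefore increases $p$ by an amount in $[\beta/64,\beta/24]$. By (1), an unused decoy at such a node has gain at least
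$$\frac1{2\kappa}\cdot\frac\varphi4\Big(\frac\beta{64}\Big)^2=\frac{2\varphi}k.$$
A cell has $w\le1/k$ and $|c(h)|\le w(1-w)$, so by Lemma 1 its gain is at most $\varphi/k$. Both kinds of test have $w\le1/\kappa$, and hence the same denominator $\psi$. Thus a typical node of depth less than $N$ can only be split on an unused decoy, however ties are broken.

We next bound from below the probability of a typical sequence of length $N$. The process $Z=4\pi-2$ is a martingale starting at $0$. At a typical node, an answer $1$ has probability at most $1/\kappa$ and moves $\pi$ by at most $\beta/2$, so an answer $0$ moves it by at most $\beta/\kappa$. The steps of $Z$ therefore have size at most $2\beta<0.1$ and conditional variance at most $16\beta^2/\kappa$.

Let $F(z)=(\max\{1-z^2,0\})^2$. This function is convex on each of $z\ge0.6$ and $z\le-0.6$, and $F(z)+2z^2$ is convex everywhere. If $|Z|\ge0.7$, a step does not decrease the expectation of $F(Z)$. If $|Z|<0.7$, then $F(Z)\ge1/4$, and a step decreases its expectation by at most $32\beta^2/\kappa$. In either case a fraction at least $1-128\beta^2/\kappa$ is retained. Since $F(0)=1$, $F\le1$, and $F$ vanishes when the sequence first ceases to be typical, the typical sequences of length $N$ have total probability at least
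$$(1-128\beta^2/\kappa)^N\ge e^{-256\beta^2n}\ge\kappa^{-n/8}.$$

Each single typical sequence is much less likely. An answer $1$ raises $\ln(\pi/(1-\pi))$ by at most $2\beta$, and an answer $0$ lowers it by at least $\beta/\kappa$. A typical sequence with $n_1$ ones therefore satisfies
$$2\beta n_1-(N-n_1)\beta/\kappa>-\ln3.$$
Since $n\ge5/\beta$, this forces $n_1\ge n/4$, so the sequence has probability at most $\kappa^{-n/4}$.

Whenever a typical sequence reaches a leaf of the output tree before depth $N$, continue it with unused decoys. The typical sequences then define disjoint events to which Lemma 4 applies with $\alpha=1/24$. A tree with at most $\frac12\kappa^{n/8}$ splits thus has error at least $e^{-256\beta^2n}/48$.

Take the largest $n$ for which this exceeds $\varepsilon$. If $\varepsilon_0$ is small enough, then $n\ge5/\beta$ and $n=\Omega((k/\kappa)\ln(1/\varepsilon))$. The theorem follows because $H(1/\kappa)=O((\log\kappa)/\kappa)$. □

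The same family shows that the hypothesis of a tested partition cannot be dropped, even for a single region defined by three attributes.

**Theorem 4** *For any rates $0\le\eta_1<\eta_2<1/2$ and any $N$, there is an instance with $N+3$ attributes, target $x_1\wedge x_2\wedge x_3$, and noise rate $\eta_2$ on $\bar x_1\wedge\bar x_2\wedge\bar x_3$ and $\eta_1$ elsewhere, with the following property. Any top-down algorithm which at each leaf prefers positive gain to zero gain needs more than $\frac12(3/2)^N$ splits to reach error below $(\eta_2-\eta_1)/16$.*

**Proof:** Let each decoy agree with $\zeta$ with probability $2/3$. At a node reached by decoys alone, every unused decoy has positive gain and every other test has zero gain. Hence only decoys are tested at depths less than $N$. Each sequence of $N$ answers has probability at most $(2/3)^N$. Continue short paths with unused decoys as before, and apply Lemma 4 with $\mu=1$ and $\alpha=d_0/8$. □

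Adding the single attribute $\bar x_1\wedge\bar x_2\wedge\bar x_3$ to this instance makes the partition tested. By Theorem 1, the uncorrected algorithm then reaches error $\varepsilon$ with a number of splits polynomial in $1/\lambda\varepsilon$ and independent of $N$.

For fixed $\gamma\le1/10$ and fixed $\eta_b\in[1/3,1/2)$, Theorems 1 and 3 show that the worst-case exponent of $\mathsf{TopDown}_\kappa$ is $\Theta(kH(1/\kappa))$ as $k$ grows. We have not optimized the constants, which are large, and we have not determined the best joint dependence on $k$ and $\gamma$.
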